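\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\ind}{\mathbf 1}

\title{Tie-Breaking and the Limits of Causal Inference\\ in Designed Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When students compete for seats, an experiment in one market does not directly show what would happen if everyone were treated. Existing estimators of this Global Treatment Effect rely on regularity conditions for markets that are never observed. We drop those conditions and determine what deferred acceptance itself guarantees. Uniformly over preferences and capacities, the effect can be estimated at rate $n^{-1/2}$ if and only if the mechanism is a serial dictatorship. It can be estimated consistently if and only if school priorities have no cycle. For pure lottery designs we find the exact minimax rate. With $K$ independent lotteries spread evenly over schools and lists of length $L$, it is $n^{-1/(2F_L)}$, where $F_L$ is a $K$-step Fibonacci number. A common lottery gives $n^{-1/2}$, while a separate lottery at each school gives $n^{-1/2^L}$. For these two rules we also find the dependence on the number of schools, up to logarithms. One estimator attains every upper bound, and additional runs of the mechanism give a confidence interval that is valid in every finite market.
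\end{abstract}

\section{Introduction}

A program that changes where families apply to school also changes how hard it is to be admitted. When such a program is tested on part of a market, treated and control students compete for the same seats. The contrast between them then differs from the Global Treatment Effect (GTE), which compares treating everyone with treating no one.

\citet{munro} showed that a centralized mechanism offers a way around this problem. The experiment reveals a sample of the reports that would be submitted under each policy, and the analyst can rerun the mechanism on a re-weighted sample. His estimator converges at rate $n^{-1/2}$ and is efficient. The result requires a fixed number of schools and counterfactual cutoffs that are unique and interior, with a well-conditioned Jacobian of demand.

These conditions restrict preferences in two markets that are never observed. A school district chooses its mechanism, but it does not choose preferences. In this paper, we ask what the mechanism alone guarantees. We study deferred acceptance with priority classes and lotteries, allow arbitrary lists and capacities, and take as our estimand the GTE in the finite market. The answer depends sharply on the rules for ranking students.

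Our first main result classifies all such designs. The minimax error is of order $n^{-1/2}$ exactly when every school uses the same priorities and the same lottery. In every other design it is at least of order $n^{-1/4}$. It still vanishes at a polynomial rate if the strict priorities of all schools are compatible with one ordering of the classes. If they are not, as with sibling or neighborhood priority, no estimator is uniformly consistent.

Our second main result is the exact rate for designs without priorities. Suppose that $K$ independent lotteries are spread evenly over the schools and that students list at most $L$ schools. Define
\begin{equation}\label{eq:fib}
F_0=1,\qquad F_k=\sum_{l=\max(0,k-K)}^{k-1}F_l .
\end{equation}
Then the minimax error is of order $n^{-1/(2F_L)}$. With lists of five schools, the rate is $n^{-1/2}$ under one lottery, $n^{-1/16}$ under two, and $n^{-1/32}$ under a separate lottery at each school. With separate lotteries and unrestricted lists over $J$ schools, uniform consistency is possible if and only if $2^J=o(\log n)$.

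The slow rates come from rejection chains. An experiment leaves the number of applicants to a school uncertain by about $\sqrt n$. Each extra applicant displaces a student, who displaces another, and the chain continues until someone finds an empty seat or exhausts her list. We prove sharp inequalities for the number of students that such chains can move. The extremal markets are simple: seats roughly equal applicants, and everyone ranks a local school first and the others in a common order.

Many markets are far from this worst case, so inference should adapt to the market at hand. We give a confidence interval that runs the re-weighted mechanism with enlarged and with reduced capacities and compares the assignments. It has finite-sample coverage for any priorities, preferences and number of schools. Its expected length is governed by the sensitivity of the actual market and obeys all of our upper bounds.

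\subsection{Related Work}

The framework, the estimand and the idea of re-weighting the mechanism are due to \citet{munro}. Our point estimator evaluates weighted outcomes at the pilot cutoffs of his procedure. His analysis builds on the continuum model of \citet{al}, which also underlies \citet{aanp} and \citet{as}. \citet{bdl} study global effects in the fluid limit of a linear-programming market. Our lower bounds do not contradict limit theory at regular markets. They measure how far it is from being uniform, in the spirit of the weak-identification results of \citet{dufour}. Our interval follows the test-inversion logic of \citet{ar}.

Single and multiple tie-breaking have been compared on welfare grounds by \citet{apr}, \citet{acy}, \citet{an} and \citet{arnosti}. \citet{akl} discovered that a slight imbalance can transform a random matching market. \citet{al} show that multiple stable matchings can make assignments discontinuous, and our example for cyclic priorities is of that familiar kind. \citet{ergin} links a different acyclicity condition to Pareto efficiency. Concentration with many schools is proved by \citet{vijay} for the cutoffs of random serial dictatorship. \citet{ss} prove a law of large numbers for stable matchings when schools rank students similarly. To our knowledge, neither the classification nor the exponents in \eqref{eq:fib} appear in earlier work.

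Our lower bound for many schools compares two nearly indistinguishable priors, a method used for non-smooth functionals by \citet{cl}.

\section{Finite-Market Counterfactuals}

\subsection{Designs and Markets}

A \emph{design} specifies $J$ schools, $G$ priority classes, and a weak ordering of the classes at each school. It assigns a lottery $\ell(j)\in\{1,\dots,K\}$ to each school $j$ and has a bound $L$ on the length of lists, with $2\le L\le J$. Let $\rho_j(g)$ be the number of classes that $j$ ranks strictly below $g$. Student $i$ belongs to class $g_i$ and independently draws $U_i$ uniformly from $[0,1)^K$. Her score at $j$ is
\[
S_{ij}=\rho_j(g_i)+U_{i\ell(j)}\in[0,G).
\]

The design is a \emph{serial dictatorship} if all schools have the same $\rho_j$ and the same lottery. It is \emph{cyclic} if there are classes $g_1,\dots,g_r,g_{r+1}=g_1$ such that, for each $t$, some school ranks $g_t$ strictly above $g_{t+1}$. Otherwise it is \emph{acyclic}.

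A \emph{market} specifies positive integer capacities $c_j$ and the classes of $n$ students. For $w\in\{0,1\}$, student $i$ has a potential list $R_i(w)$ of at most $L$ schools, which may be empty. She also has an outcome $y_i(w,j)\in[0,1]$ from assignment to $j$, where $j=0$ means unassigned. Typical outcomes indicate whether she receives her first choice, or whether she is a low-income student placed in a good school.

\begin{example}\label{ex:tie} \textbf{Tie-Breaking Rules.}
Let $G=1$. Single tie-breaking has $K=1$. Multiple tie-breaking has $K=J$ and $\ell(j)=j$. Hybrid rules, in which groups of schools share a lottery, lie between them.
\end{example}

\begin{example}\label{ex:local} \textbf{Local Schools.}
There are $L$ schools and one class. The \emph{locals} of school $k$ list $k$ first and then the remaining schools in the order $1,2,\dots,L$. School $k\ge2$ has exactly $c_k$ locals, and school 1 has $c_1+\theta$. If $\theta\le0$, every applicant receives her first choice.
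\end{example}

\subsection{The Global Treatment Effect}

\begin{assumption}\label{as:main} \textbf{Experiment.}
\begin{enumerate}
\item[(i)] The market is fixed, so a student's list depends only on her own treatment.
\item[(ii)] Treatments $W_i\sim\mathrm{Bernoulli}(e_i)$ are independent of each other and of the lotteries, with known $e_i\in[\kappa,1-\kappa]$ and $\kappa>0$.
\item[(iii)] The analyst observes capacities, classes, scores, and $(W_i,R_i(W_i),y_i(W_i,\cdot))$ for every $i$.
\end{enumerate}
\end{assumption}

We maintain Assumption \ref{as:main} throughout. As in \citet{munro}, reports do not spill over and outcomes are known functions of assignments. We do not assume that students are sampled from a population.

Given cutoffs $p\in[0,G]^J$, student $i$ is \emph{eligible} at $j$ if $S_{ij}\ge p_j$. Let $d_{wi}(p)$ be the first school on $R_i(w)$ at which she is eligible, or 0 if there is none. Enrollment and value are
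\[
N_{wj}(p)=\sum_{i=1}^n\ind(d_{wi}(p)=j),\qquad V_w(p)=\frac1n\sum_{i=1}^n y_i(w,d_{wi}(p)).
\]
If everyone has treatment $w$, student-proposing deferred acceptance assigns $i$ to $d_{wi}(P_w)$. Here $P_{wj}$ is the lowest admitted score if $j$ rejects someone, and is zero otherwise. The finite-market GTE and the minimax risk of the design are
\[
\bar\tau=V_1(P_1)-V_0(P_0),\qquad \Risk=\inf_{\hat\tau}\ \sup_{\text{markets}}\ \E|\hat\tau-\bar\tau|.
\]
The expectation is over treatments and lotteries. All bounds below hold for every choice of propensities allowed by Assumption \ref{as:main}.

\section{Estimation and Inference in Any Market}

Fix an arm $w$ and drop it from the notation. Let $a_i=\ind(W_i=w)/\Pr(W_i=w)$. Define $\hat N_j(p)$ and $\hat V(p)$ by giving student $i$ weight $a_i$ in $N_j(p)$ and $V(p)$. For real $t$, define the perturbed capacities
\[
c_j(t)=(\sqrt{c_j}+t)_+^2 .
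\]

The cutoffs $\hat P(t)$ are computed by weighted deferred acceptance. Start from $p_j=G$ if $c_j(t)=0$ and from $p_j=0$ otherwise. While some school has $\hat N_j(p)>c_j(t)$, raise its cutoff so as to exclude only the lowest-scoring student of positive weight among those choosing it. The point estimator is
\[
\hat\tau=\hat V_1(\hat P_1(0))-\hat V_0(\hat P_0(0)).
\]

For $p\le p'$, let $\sigma_i(p,p')$ be the maximum minus the minimum of $y_i(w,\cdot)$ over the options that $i$ ranks weakly between $d_i(p)$ and $d_i(p')$. Being unassigned ranks last. Write $\Omega=n^{-1}\sum_i\sigma_i$ and $\hat\Omega=n^{-1}\sum_i a_i\sigma_i$. For a level $\alpha\in(0,1)$, set
\[
s=\sqrt{\frac{\log(16J/\alpha)}{\kappa}},\qquad
\hat r=\sum_{w\in\{0,1\}}\left(\hat\Omega_w\big(\hat P_w(2s),\hat P_w(-2s)\big)+\frac{2s}{\sqrt n}+\frac{s^2}{n}\right).
\]

To describe the size of $\hat r$, let $D_j(p)=\E[N_j(p)]$ be demand averaged over lotteries. Let $p^*(t)$ satisfy $D_j(p^*(t))\le c_j(t)$, with equality if $p_j^*(t)>0$, and with $p_j^*(t)=G$ if $c_j(t)=0$. Such vectors exist by Lemma \ref{lem:bracket}, and we fix any choice. The \emph{sensitivity} of the market is
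\[
\omega(t)=\E\big[\Omega(p^*(t),p^*(-t))\big],\qquad t>0.
\]

\begin{theorem}\label{thm:ci}
In every design and every market:
\begin{enumerate}
\item[(i)] Conditional on any scores without ties, $\Pr(|\hat\tau-\bar\tau|\le\hat r)\ge1-\alpha$.
\item[(ii)] For an absolute constant $C$,
\[
\E|\hat\tau-\bar\tau|+\E[\hat r]\le C\Big(\sum_{w}\sum_{k\ge1}2^{-k}\omega_w(ks)+\frac{s}{\sqrt n}+\frac{s^2}{n}\Big).
\]
\end{enumerate}
\end{theorem}

Part (i) uses only the randomness of treatment, so it also covers admission by examination. With $J$ fixed, part (ii) gives an interval of length $O(n^{-1/2})$ whenever $\omega_w(t)=O(t/\sqrt n)$. The next section determines how large the error can be under each design.

\section{Minimax Guarantees}

\subsection{A Classification of Designs}

We write $\asymp$ for equality up to positive constant factors. In the next two theorems, $n$ is sufficiently large and constants may depend on the design and on $\kappa$.

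\begin{theorem}\label{thm:class}
Every design falls into one of three cases.
\begin{enumerate}
\item[(i)] If it is a serial dictatorship, then $\Risk\asymp n^{-1/2}$.
\item[(ii)] If it is acyclic and is not a serial dictatorship, then
\[
c\,n^{-1/4}\le\Risk\le C\Big(\frac{J\log 2J}{n}\Big)^{b},\qquad b=2^{-G(L-1)-1},
\]
where $C$ depends only on $G$, $L$ and $\kappa$.
\item[(iii)] If it is cyclic, then $\Risk\ge c$.
\end{enumerate}
\end{theorem}

A priority for low-income students creates no cycle, even if only some schools grant it. Neighborhood priority does create one, since two schools then rank two groups in opposite orders.

The difficulty concerns where students are placed. If outcomes depend only on whether a student is placed, then $\hat\tau$ has error $O(\sqrt{J\log(2J)/n})$ in every design; see Appendix \ref{ap:upper}.

\subsection{Exact Rates for Lotteries}

\begin{theorem}\label{thm:fib}
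Let $G=1$, and define $F_L$ by \eqref{eq:fib}. For every assignment of $K$ lotteries to schools, $\Risk\le Cn^{-1/(2F_L)}$. If the lotteries are spread evenly, so that $\ell(j)\equiv j \pmod K$, then
\[
\Risk\asymp n^{-1/(2F_L)}.
\]
\end{theorem}

Table \ref{tab} lists the exponents. With two lotteries, $F_L$ already grows as the $L$th power of the golden ratio.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
 & $L=2$ & $L=3$ & $L=4$ & $L=5$ & $L=6$\\
\midrule
One lottery & 2 & 2 & 2 & 2 & 2\\
Two lotteries & 4 & 6 & 10 & 16 & 26\\
Three lotteries & 4 & 8 & 14 & 26 & 48\\
One lottery per school & 4 & 8 & 16 & 32 & 64\\
\bottomrule
\end{tabular}
\caption{Values of $2F_L$. Worst-case error $\epsilon$ requires on the order of $\epsilon^{-2F_L}$ students.}
\label{tab}
\end{table}

\paragraph{Local Schools (continued).} An informal calculation explains the exponent. Suppose school 1 has a small cutoff $x$. School $k+1$ rejects locals only to make room for students turned away by schools $1,\dots,k$, so its cutoff is proportional to the share of such students. Being turned away by all of these schools requires a low draw in each lottery they use, and the last $K$ cutoffs are the binding ones. Each cutoff is therefore about the product of the previous $K$, and the unassigned share is about $x^{F_L}$. That share must equal $\theta/n$. Hence $\theta=\sqrt n$ extra applicants, a number the experiment cannot reliably detect, cost a share $x\approx n^{-1/(2F_L)}$ of students their first choice.

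\medskip
The lower bounds in Theorems \ref{thm:class} and \ref{thm:fib} all use the outcome of missing one's first choice. They also apply to the regret of any rule that chooses between treating everyone and treating no one (Lemma \ref{lem:coins}). In particular, regret of order $n^{-1/2}$ can hold uniformly only under serial dictatorship.

\subsection{Markets with Many Schools}

For the two leading rules in Example \ref{ex:tie}, we let the design grow with the market.

\begin{theorem}\label{thm:many}
Let $G=1$. There are positive constants $c$, $C$ and $n_0$, depending only on $\kappa$, such that for $n\ge n_0$:
\begin{enumerate}
\item[(i)] Under single tie-breaking, $\Risk\le CL^2\sqrt{J\log(2J)/n}$.
\item[(ii)] Under multiple tie-breaking, $c\,n^{-1/2^L}\le\Risk\le C\,(J\log(2J)/n)^{1/2^L}$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(iii)] If $L$ is fixed, $n$ is large and $J\le n/\log^3 n$, then $\Risk$ is at least of order $(J/n)^{1/2}/\log n$ under single tie-breaking. It is at least of order $(J/n)^{1/2^L}/\log n$ under multiple tie-breaking.
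\end{enumerate}
\end{theorem}

When $L=J$, part (ii) gives $\Risk\asymp n^{-1/2^J}$ with constants that do not depend on $J$. The market size needed for a given small error is thus doubly exponential in $J$ under multiple tie-breaking. Under single tie-breaking it is polynomial.

All the upper bounds are attained by $\hat\tau$. They follow from Theorem \ref{thm:ci} and a set of inequalities for rejection chains. For $p\le p'$, define
\[
\mu=\frac1n\sum_i\Pr\big(d_i(p)\ne d_i(p')\big),\qquad
\gamma=\frac1n\sum_j\big(D_j(p)-D_j(p')\big)_+ .
\]
Here $\gamma$ measures the seats withdrawn when cutoffs rise, and $\mu$ measures the students who move.

\begin{proposition}\label{prop:chain}
For every market and all $p\le p'$:
\begin{enumerate}
\item[(i)] In a serial dictatorship, $\mu\le J\gamma$.
\item[(ii)] In an acyclic design, $\mu\le C(G,L)\,\gamma^{2^{-G(L-1)}}$.
\item[(iii)] With $G=1$ and $K$ lotteries, $\mu\le C(J,K,L)\,\gamma^{1/F_L}$.
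\item[(iv)] Under multiple tie-breaking, $\mu\le8\gamma^{2^{1-L}}$.
\item[(v)] Under single tie-breaking, if $t>0$ and $\sqrt{D_j(p)}\le\sqrt{D_j(p')}+2t$ for all $j$, then $\mu\le9L^2t\sqrt{J/n}$.
\end{enumerate}
\end{proposition}

\section{Implications for the Chilean School Market}

The Chilean system studied by \citet{munro} uses separate lotteries and sibling priority \citep{correa}. It also reserves seats, which we do not model. Sibling priority is cyclic, so by Theorem \ref{thm:class} rules of this kind cannot by themselves guarantee a consistent estimate. This does not imply that the reported estimates are inaccurate. Their accuracy depends on the particular market, and the comparison of assignments in $\hat r$ is a way to examine its sensitivity.

The constants in Theorem \ref{thm:ci} are conservative. With $J=1{,}426$ and $\alpha=0.05$ we have $s>5$, and the run with reduced capacities closes every school with at most 100 seats. We expect the interval to be informative only when schools are considerably larger than this.

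\section{Discussion}

Knowing the mechanism does not always make the global effect estimable. For deferred acceptance, the priority structure decides whether uniform consistency is possible. In pure lottery designs, the number of lotteries and the length of lists decide the rate. This gives a district that plans to evaluate its programs a statistical reason to use a common lottery.

We have not determined the exact exponent for every acyclic design with priorities, nor the logarithmic factors in Theorem \ref{thm:many}. We have also assumed known propensities and lists that do not respond to cutoffs. Relaxing either assumption enlarges the model, so the lower bounds would continue to apply.

\appendix

\section{Proofs of Main Results}

\subsection{Notation}

Let $M$ be one of the demand functions $N$, $\hat N$ or $D$. For $u\ge0$, call $p$ \emph{$u$-clearing} for $M$ if
\[
\sqrt{M_j(p)}\le\sqrt{c_j}+u\ \text{ for all } j,\qquad
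\sqrt{M_j(p)}\ge\sqrt{c_j}-u\ \text{ whenever } p_j>0.
\]
The true cutoffs $P$ are 0-clearing for $N$.

When $p\le p'$ are given, write $D_j=D_j(p)$, $D_j'=D_j(p')$ and $b_j=(D_j'-D_j)_+$. As cutoffs rise from $p$ to $p'$, students can only move down their lists. Numbers of students who \emph{leave} or \emph{arrive} at a school are expectations over the lotteries. Let $X$ be the expected number who become unassigned. Since $X=\sum_j(D_j-D'_j)$,
\begin{equation}\label{eq:flow}
X+\sum_jb_j=n\gamma,\qquad \text{arrivals at } j\le\text{departures from } j+b_j .
\end{equation}

Let $E_{ik}$ be the set of lottery vectors with which $i$ is eligible at one of her first $k$ schools under $p$, and at none of them under $p'$. Let $h_{ik}$ be its probability. A student who leaves her $k$th choice is in $E_{ik}$. If her list has length $k$, then $E_{ik}$ is the event that she becomes unassigned.

Suppose $i$ has class $g$ and lists $j$ in position $k+1$. Put
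\[
I_j=\{u\in[0,1):p_j\le\rho_j(g)+u<p'_j\}.
\]
We use the following observation twice.
\begin{itemize}
\item[($\star$)] If $U\in E_{ik}$ is eligible at $j$ under $p'$, then replacing coordinate $\ell(j)$ of $U$ by any point of $I_j$ gives a vector in $E_{i,k+1}$.
\end{itemize}
Indeed, the replacement lowers that coordinate, so the vector stays ineligible at the first $k$ schools under $p'$. At $j$, it is eligible under $p$ and ineligible under $p'$.

\subsection{Proof of Theorem \ref{thm:ci}}

Each step of weighted deferred acceptance removes weight at most $1/\kappa$ from a school. A school's demand can only grow when other cutoffs rise. So if $c_j(t)>0$ and $\hat P_j(t)>0$, then $\hat N_j(\hat P(t))>c_j(t)-1/\kappa$. Since $s^2\ge1/\kappa$, this gives
\begin{equation}\label{eq:wda}
\sqrt{\hat N_j(\hat P(t))}>\sqrt{c_j}+t-s .
\end{equation}
Hence $\hat P(0)$ is $s$-clearing for $\hat N$, and $\hat P(\pm2s)$ are $3s$-clearing.

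Every $p$ that is $s$-clearing for $\hat N$ satisfies
\begin{equation}\label{eq:env}
\hat P(2s)\le p\le\hat P(-2s).
\end{equation}
To see this, suppose $p_j<\hat P_j(2s)$. Then \eqref{eq:wda} gives $\hat N_j(p)<\hat N_j(\hat P(2s))$. If instead $\hat P_j(-2s)<p_j$, then $c_j(-2s)>0$ and $p_j>0$, so $\hat N_j(\hat P(-2s))<\hat N_j(p)$. Lemma \ref{lem:compare} now gives both inequalities in \eqref{eq:env}.

\paragraph{Part (i).} Condition on the scores, so that $P$ is fixed. Apply Lemma \ref{lem:sqrt} with $r=s$ to each $\hat N_j(P)$ and to $n\hat V(P)$, in both arms. The total failure probability is at most $4(J+1)e^{-\kappa s^2}\le\alpha$. Outside the failure event, $P$ is $s$-clearing for $\hat N$ and
\[
|\hat V(P)-V(P)|\le 2s/\sqrt n+s^2/n.
\]
Both $P$ and $\hat P(0)$ then satisfy \eqref{eq:env}, so $|\hat V(\hat P(0))-\hat V(P)|\le\hat\Omega(\hat P(2s),\hat P(-2s))$. Adding over arms proves (i).

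\paragraph{Part (ii).} Fix an arm. For $k\ge1$ let $t_k=(k+3)s$. Let $\mathcal A_k$ be the event that $\sqrt{N_j}$ and $\sqrt{\hat N_j}$ differ from $\sqrt{D_j}$ by less than $ks$, for all $j$ and at both vectors $p^*(\pm t_k)$. By Lemma \ref{lem:sqrt},
\[
\Pr(\mathcal A_k^c)\le8J(16J)^{-k^2}\le2^{-k^2}.
\]
On $\mathcal A_k$, Lemma \ref{lem:bracket} places $P$, $\hat P(0)$ and $\hat P(\pm2s)$ between $p^*(t_k)$ and $p^*(-t_k)$. Both $|\hat V(\hat P(0))-V(P)|$ and $\hat\Omega(\hat P(2s),\hat P(-2s))$ are then at most
\[
Z_k=(\Omega+\hat\Omega)\big(p^*(t_k),p^*(-t_k)\big)+\big|\hat V(p^*(t_k))-V(p^*(t_k))\big|.
\]
The three averages in $Z_k$ have independent summands and variance at most $1/(\kappa n)$. Thus $(\E Z_k^2)^{1/2}\le2\omega(t_k)+3(\kappa n)^{-1/2}$. Let $k^*$ be the first $k$ for which $\mathcal A_k$ holds. By Cauchy--Schwarz,
\[
\E Z_{k^*}\le\sum_{k\ge1}2^{-(k-1)^2/2}\big(2\omega(t_k)+3(\kappa n)^{-1/2}\big),
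\]
which implies (ii). \qed

\subsection{Proof of Proposition \ref{prop:chain}}

\paragraph{Part (i).} Each student has one score at all schools. If she moves from $j$ to $j'$, then $p'_{j'}<p'_j$. Fix $j$ and let $A=\{j':p'_{j'}\ge p'_j\}$. No student enters $A$ from outside, and everyone who leaves $j$ leaves $A$. Departures from $j$ are therefore at most $\sum_{j'\in A}(D_{j'}-D'_{j'})\le n\gamma$. Sum over $j$.

\paragraph{Part (ii).} By acyclicity, we can number the classes so that $g'<g$ whenever some school ranks $g$ strictly above $g'$. Fix $g$, and let $\mu_{<g}$ be the contribution of classes $g'<g$ to $\mu$. Let $H_k=n^{-1}\sum h_{ik}$, where the sum is over students of class $g$ who list at least $k$ schools. Then $H_L\le\gamma$.

Fix $k<L$. For a student of class $g$ who lists $j$ in position $k+1$, let $v_i$ be the probability of being in $E_{ik}$ and eligible at $j$ under $p'$. By the definition of $E_{i,k+1}$ and by ($\star$),
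\begin{equation}\label{eq:two}
h_{i,k+1}\ge h_{ik}-v_i,\qquad h_{i,k+1}\ge|I_j|\,v_i .
\end{equation}
Let $Q_j$ be the sum of these $v_i$. All of this mass arrives at $j$.

If $Q_j>0$, then $p'_j<\rho_j(g)+1$, so no student with higher priority at $j$ leaves it. Students with equal priority leave only if their lottery number lies in $I_j$. Let $n_j$ be the number of students who list $j$, and let $o_j$ be the departures from $j$ in classes $g'<g$. By \eqref{eq:flow},
\[
|I_j|\,n_j\ge z_j:=(Q_j-b_j-o_j)_+ .
\]
Since $\sum_jn_j\le nL$, the second inequality in \eqref{eq:two} and Cauchy--Schwarz give
\[
nH_{k+1}\ge\sum_j\frac{z_j^2}{n_j}\ge\frac{(\sum_jz_j)^2}{nL}.
\]
The first inequality in \eqref{eq:two} gives $\sum_jQ_j\ge n(H_k-H_{k+1})-X$. With \eqref{eq:flow}, this yields $\sum_jz_j\ge n(H_k-H_{k+1}-\gamma-\mu_{<g})$. Since $H_{k+1}\le1$, we conclude that
\[
H_k\le\gamma+\mu_{<g}+2\sqrt{LH_{k+1}}.
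\]
By backward induction on $k$, class $g$ contributes at most $\sum_kH_k\le C(L)(\gamma+\mu_{<g})^{2^{1-L}}$ to $\mu$. Induction on $g$ completes the proof.

\paragraph{Part (iii).} The case $K=1$ is part (i), so let $K\ge2$. There are at most $T=(J+1)^L$ distinct lists. A \emph{state} consists of a list, a position $k$, and a product of $K$ intervals $B$ contained in $E_{ik}$ for students with that list. Its \emph{mass} is $m|B|$, where $m$ is the share of students who submit the list.

For each list and each $k$, the lottery vectors with which a student leaves her $k$th choice form a product of intervals. Call the resulting states \emph{initial}. Their masses sum to $\mu$, so one of them has mass at least $\mu/(TL)$.

Consider a state of mass $\phi>4\gamma$. By \eqref{eq:flow}, $k$ is not the last position on the list. Let $j$ be the next school. We advance to position $k+1$ in one of two ways.
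\begin{enumerate}
\item[(a)] If at least half of $B$ is ineligible at $j$ under $p'$, keep that part. One side of $B$ shrinks by a factor of at most two.
\item[(b)] Otherwise at least $n\phi/2$ students arrive at $j$, so at least $n\phi/4$ leave it. Some initial state of students leaving $j$ therefore has mass at least $\phi/(4T)$. If its list has share $m'$, then $|I_j|\ge\phi/(4Tm')$. Replace side $\ell(j)$ of $B$ by $I_j$. The result is a state, by ($\star$).
\end{enumerate}

Start at an initial state of mass at least $\mu/(TL)$, and advance while the mass exceeds $4\gamma$. We make one exception. If the first step from an initial state is of type (b) and has $m'>m$, we restart from the initial state found in that step. The share strictly increases at each restart, so there are at most $T$ restarts. Each divides the mass by at most $4T$.

Write $\gtrsim$ for inequality up to constants that depend on $J$, $K$ and $L$. Consider the final run. Let $m$ be its share, $v$ its initial volume, and $\phi_1,\dots,\phi_r$ its successive masses. Then $\phi_1=mv\gtrsim\mu$, $r\le L$ and $\phi_r\le4\gamma$.

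Put $z_0=z_1=v$, and $z_k=\phi_k$ for $k\ge2$. A side replaced at step $k$ has length $\gtrsim z_k$. This follows from $m'\le m$ when $k=1$, and from $m'\le1$ otherwise. The sides not yet replaced, if there are any, have lengths whose product is $\gtrsim z_0$. Since $B$ has $K$ sides,
\[
\phi_k\gtrsim m\prod_{l\in A}z_l\qquad\text{for some } A\subseteq\{0,\dots,k-1\}\text{ with }|A|\le K.
\]

We claim that $z_k\gtrsim v^{F_k}m^{F_k-1}$. This holds for $k=0,1$. Let $k\ge2$. The sequence $F_l$ is nondecreasing and at least one, so
\[
\sum_{l\in A}F_l\le F_k,\qquad 1+\sum_{l\in A}(F_l-1)\le1+F_k-\min(K,k)\le F_k-1 .
\]
Since $m,v\le1$, the claim follows by induction. Therefore $4\gamma\ge\phi_r\gtrsim(mv)^{F_L}\gtrsim\mu^{F_L}$.

\paragraph{Part (iv).} Define $H_k$ as in part (ii). Fix $k<L$, let $Q_j$ now be the sum of $h_{ik}$ over students who list $j$ in position $k+1$, and put $z_j=(Q_j-b_j)_+$. Say that a student applies to $j$ if she lists it and is ineligible at every school she prefers.

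Under $p'$, at least $D_j+Q_j$ students apply to $j$ in expectation, so at least $z_j$ are rejected. Lotteries are independent across schools, so each applicant is rejected with probability $p'_j$. Hence $p'_j\ge z_j/(z_j+D'_j)$ whenever $z_j>0$. Independence also gives $h_{i,k+1}\ge p'_jh_{ik}$. Both $\sum_jz_j$ and $\sum_jD'_j$ are at most $n$, so
\[
nH_{k+1}\ge\sum_{j:z_j>0}\frac{z_j^2}{z_j+D'_j}\ge\frac{(\sum_jz_j)^2}{2n}.
\]
By \eqref{eq:flow}, $\sum_jz_j\ge n(H_k-\gamma)$. Thus $H_k\le\gamma+\sqrt{2H_{k+1}}$. Starting from $H_L\le\gamma\le1$, induction gives $H_k\le4x^{2^{k-1}}$ with $x=\gamma^{2^{1-L}}$. If $x\le1/2$, then $\mu\le\sum_kH_k\le8x$. Otherwise $\mu\le1\le8x$.

\paragraph{Part (v).} Let $u_j=p'_j-p_j\in[0,1]$. Consider a student with list $j_1,j_2,\dots$, and put $h_{i0}=0$. Under $p$, she is ineligible at her first $k$ schools with probability $\min_{l\le k}p_{j_l}$. So
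\[
h_{ik}=\min_{l\le k}p'_{j_l}-\min_{l\le k}p_{j_l},
\]
which lies between $h_{i,k-1}$ and $u_{j_k}$. Her probability of choosing $j_k$ falls by $h_{ik}-h_{i,k-1}$. With $\bar h_i=\max_kh_{ik}$,
\[
\sum_ku_{j_k}(h_{ik}-h_{i,k-1})\ge\sum_kh_{ik}(h_{ik}-h_{i,k-1})\ge\frac12\sum_k(h_{ik}-h_{i,k-1})^2\ge\frac{\bar h_i^2}{2L}.
\]
Summing over students shows that $Z:=\sum_i\bar h_i^2\le2L\sum_ju_j(D_j-D'_j)$.

If $i$ chooses $j_k$ with positive probability under $p'$, then $p'_{j_k}=\min_{l\le k}p'_{j_l}$, so $u_{j_k}\le h_{ik}\le\bar h_i$. Hence $\sum_jD'_ju_j^2\le Z$. By hypothesis, $D_j-D'_j\le4t\sqrt{D'_j}+4t^2$. Cauchy--Schwarz now gives
\[
Z\le8L\big(t\sqrt{JZ}+t^2J\big),
\]
and so $\sqrt Z\le9Lt\sqrt J$. Finally, $\mu\le(L/n)\sum_i\bar h_i\le L\sqrt{Z/n}$. \qed

\subsection{Proof of the Upper Bounds in Theorems \ref{thm:class}--\ref{thm:many}}\label{ap:upper}

Take $p=p^*(t)$ and $p'=p^*(-t)$. If $p'_j=0$, then $p_j=0$ and $D_j\le D'_j$. If $p'_j>0$, then $D'_j=c_j(-t)$ and $D_j\le c_j(t)$. In both cases $\sqrt{D_j}\le\sqrt{D'_j}+2t$. Since $\sum_jD'_j\le n$,
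\[
\gamma\le\min\big\{1,\ 4t\sqrt{J/n}+4t^2J/n\big\}\le8t\sqrt{J/n}.
\]
Outcomes lie in $[0,1]$, so $\omega(t)\le\mu$. Insert the relevant part of Proposition \ref{prop:chain} into Theorem \ref{thm:ci}(ii), with $\alpha=1/2$. Each bound on $\omega(ks)$ grows at most linearly in $k$, so the series converges and gives the stated rate. The terms $s/\sqrt n+s^2/n$ are absorbed when $J\log2J\le n$. Otherwise the bounds are trivial, because $\E|\hat\tau-\bar\tau|\le3$.

If outcomes depend only on whether a student is assigned, then $\omega(t)\le X/n\le\gamma$. This proves the remark after Theorem \ref{thm:class}. \qed

\subsection{Proof of the Lower Bounds in Theorems \ref{thm:class}, \ref{thm:fib} and \ref{thm:many}(ii)}

In each construction, control lists and control outcomes are fixed and known. The treated outcome is one if a student submits a nonempty list and misses her first choice, and is zero otherwise. Write $Y=V_1(P_1)$. There are $2m$ \emph{swing} students. Under treatment, $m+\theta$ of them submit a specified list and the rest submit the empty list. Students who are not mentioned have empty lists.

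\begin{lemma}\label{lem:coins}
Suppose that $Y=0$ whenever $\theta\le0$, and that $\Pr(Y\ge\Delta)\ge1/2$ whenever $\theta\ge\sqrt m$. Then $\Risk\ge c\Delta$ for $m\ge C$, where $c$ and $C$ depend only on $\kappa$. The same bound holds for the worst-case expected regret of choosing between the two uniform policies.
\end{lemma}

\begin{proof}
Set all control outcomes to $\Delta/2$. Let independent fair coins decide which swing students apply. Because $\Pr(W_i=0)\ge\kappa$, we can mark each student independently with probability $\kappa$ in such a way that all marked students are untreated. Form a second market by tossing the marked students' coins again.

The two markets have the same prior law and produce identical data. By the central limit theorem, $(\theta,\theta')/\sqrt m$ converges to a centered normal vector with correlation $1-\kappa$. So $\Pr(\theta\ge\sqrt m,\ \theta'\le0)$ is bounded below. The lotteries are independent of the coins. Hence, with probability bounded below, $\bar\tau\ge\Delta/2$ in the first market and $\bar\tau=-\Delta/2$ in the second. On this event any estimate, and any choice of policy, incurs a loss of at least $\Delta/2$ in one of the two markets.
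\end{proof}

For the next lemma, consider Example \ref{ex:local} with $m=\lfloor n/3\rfloor$, $c_k=\lfloor2^{1-k}m\rfloor$ and $\ell(k)\equiv k\pmod K$. The locals of school 1 are the swing students who apply. This uses at most $3m$ students.

\begin{lemma}\label{lem:local}
There are $c,C>0$, depending only on $K$ and $L$, such that if $C4^L\le\theta_0\le\sqrt m$ and $\theta\ge\theta_0$, then
\[
\Pr\big(Y\ge c\,(\theta_0/n)^{1/F_L}\big)\ge1/2 .
\]
If $K\ge L$, the constants are absolute.
\end{lemma}

\begin{proof}
For large $C$ we have $c_k\ge2^{-k-2}n$. For a number $x$ chosen below, define
\[
x_1=x,\qquad \pi_k=\prod_{l=\max(1,k-K+1)}^{k}x_l,\qquad x_{k+1}=2^{k+5}\pi_k .
\]
Then $c_{k+1}x_{k+1}\ge4n\pi_k$. By \eqref{eq:fib}, $\pi_k$ is a constant multiple of $x^{F_k}$.

For fixed $K$ and $L$, choose $x$ so that $2n\pi_L=\theta_0$. Then $x\asymp(\theta_0/n)^{1/F_L}$. For large $C$, every $x_k$ is at most one, and every $n\pi_k$ is at least a constant multiple of $\theta_0$.

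If $K\ge L$, the recursion is $\pi_{k+1}=2^{k+5}\pi_k^2$, with solution $2^{k+6}\pi_k=(2^7x)^{2^{k-1}}$. In this case choose instead $x=2^{-7}(\theta_0/n)^{2^{1-L}}$. Then $x_k\le1$, $2n\pi_L\le\theta_0$ and $n\pi_k\ge2^{-L-6}\theta_0$.

Consider the following events for $k\le L$:
\begin{enumerate}
\item[(a)] Fewer than $2n\pi_k$ students have scores below $x_l$ at every school $l\le k$.
\item[(b)] More than $c_kx_k/2$ locals of school $k$ have a score below $x_k$ there.
\end{enumerate}
Any $K$ consecutive schools use distinct lotteries, so a student is counted in (a) with probability at most $\pi_k$. By Chernoff's bound, some event fails with probability at most $2L\exp(-\min_kn\pi_k/32)$. This is at most $1/2$ for large $C$.

Suppose that all the events hold and that $P_1\le x_1$. We show by induction that $P_k\le x_k$ for all $k$. If the first violation were $P_{k+1}>x_{k+1}$, then school $k+1$ would be full, and by (b) it would reject more than $2n\pi_k$ locals. It would therefore admit more than $2n\pi_k$ other students. Each of them is ineligible at schools $1,\dots,k$, contradicting (a).

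It now follows from (a) that fewer than $2n\pi_L\le\theta_0$ applicants are unassigned. But applicants exceed seats by $\theta\ge\theta_0$. So in fact $P_1>x$, and (b) gives $Y\ge mx/(2n)$.
\end{proof}

\paragraph{Lottery designs.} Lemmas \ref{lem:coins} and \ref{lem:local}, with $\theta_0=\sqrt m$, give the lower bound in Theorem \ref{thm:fib}. They also give the lower bound in Theorem \ref{thm:many}(ii) when $L\le L_0=\lceil\log_2\log_2n\rceil$, since then $4^L\le4(\log_2n)^2$. For larger $L$, use only $L_0$ schools and note that $n^{-1/2^{L_0}}\ge1/2$.

\paragraph{Serial dictatorship.} Let the swing students list a single school of capacity $m=\lfloor n/2\rfloor$. Then $Y=\theta_+/n$, and Lemma \ref{lem:coins} applies with $\Delta=\sqrt m/n$.

\paragraph{Other acyclic designs.} If two schools use different lotteries, put all students in one class. Lemma \ref{lem:local} with $K=L=2$ then gives $\Delta\asymp n^{-1/4}$.

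Otherwise, two schools order some pair of classes differently. Acyclicity rules out opposite strict orders. So we may suppose that school 1 ties classes $g$ and $g'$, while school 2 ranks $g$ above $g'$. Let the capacities be $m=\lfloor n/3\rfloor$ and $q=\lfloor m^{3/4}/2\rfloor$. The swing students have class $g$ and list $(1,2)$. Another $q$ students have class $g'$ and list $(2,1)$. If $\theta\le0$, then $Y=0$.

Let $\theta\ge\sqrt m$, and call a student's lottery number at school 1 \emph{low} if it is below $2q/m$. By Chernoff's bound, with probability tending to one, more than $q$ applicants of class $g$ have low numbers, and fewer than $4q^2/m\le\sqrt m$ of class $g'$ do. Suppose on this event that at most $q$ applicants of class $g$ miss school 1. Then school 1 admits someone with a low number, so it rejects only low numbers. The rejected students of class $g$ all receive school 2. Hence fewer than $\sqrt m$ applicants are unassigned, although applicants exceed seats by $\theta$. This contradiction shows that $Y\ge q/n\asymp n^{-1/4}$, and Lemma \ref{lem:coins} applies.

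\paragraph{Cyclic designs.} Take a shortest cycle, in which school $j_t$ ranks $g_t$ above $g_{t+1}$, with indices modulo $r$. Its classes are distinct. Its schools are also distinct. If $j_t=j_u$ with $t\ne u$, that school would rank $g_t$ above $g_{u+1}$ or $g_u$ above $g_{t+1}$, and either gives a shorter cycle.

Give each of these schools capacity $m=\lfloor n/(r+1)\rfloor$. Applicants of class $g_t$ list $(j_{t-1},j_t)$. Those of class $g_1$ are the swing students, and every other class in the cycle has $m$ applicants. If $\theta\le0$, then $Y=0$. If $\theta\ge1$, some applicant is unassigned, say one of class $g_t$. She is rejected by $j_t$, which therefore admits no one of class $g_{t+1}$. So $Y\ge m/n$, and Lemma \ref{lem:coins} gives $\Risk\ge c$. \qed

\subsection{Proof of Theorem \ref{thm:many}(iii)}

Constants here may depend on $L$ and $\kappa$. Under multiple tie-breaking, take $\lfloor J/L\rfloor$ disjoint copies of the market in Lemma \ref{lem:local}. Under single tie-breaking, take $J$ copies of its one-school version. Give each copy the same number $n'$ of students, as large as possible, and let $m=\lfloor n'/3\rfloor$. Then $m\asymp n/J\ge\log^3n$, and the copies contain at least half of the students.

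Let $f(\theta)$ be the expected share of students in a copy who miss their first choice. Let $\varphi(\theta)=\Pr(\mathrm{Binomial}(2m,1/2)=m+\theta)$. We have $\varphi(\theta)\asymp m^{-1/2}$ for $|\theta|\le\sqrt m$. The identity $\varphi(\theta+1)/\varphi(\theta)=(m-\theta)/(m+\theta+1)$ shows that, for $r\le2$, the $r$th difference of $\varphi$ at $\theta$ is at most
\begin{equation}\label{eq:binom}
Cm^{-(r+1)/2}e^{-\theta^2/(4m)}
\end{equation}
in absolute value.

\paragraph{Indistinguishable priors.} Let $d=\lfloor\sqrt{\kappa m/(2\log n)}\rfloor$. Under prior $a$, the copies are independent, and within each copy the coins are fair, conditioned on $\theta\equiv a\pmod d$. Under unconditioned coins, the data reveal nothing about the coins of untreated students. For $k=1,\dots,d-1$, this gives
\[
\E\Big|\E\big[e^{2\pi\mathrm ik\theta/d}\mid\text{data}\big]\Big|\le\big(1-\kappa(1-\cos(\pi/d))\big)^{2m}\le e^{-4\kappa m/d^2}\le n^{-8}.
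\]
By Fourier inversion, $\E|d\Pr(\theta\equiv a\mid\text{data})-1|\le n^{-7}$. By Bayes' rule and a sum over copies, the laws of the full data under any two priors are within $O(n^{-6})$ in total variation.

An estimator can be truncated to $[-1,1]$, and its mean then varies by $O(n^{-6})$ across priors. Its worst-case risk is at least its absolute bias under each prior. Therefore
\begin{equation}\label{eq:bias}
\Risk\ge\frac14\max_a|\Psi(a)-\Psi(0)|-O(n^{-6}),\qquad
\Psi(a)=d\sum_{k\in\mathbb Z}\varphi(kd+a)f(kd+a).
\end{equation}

\paragraph{Single tie-breaking.} Here $f(\theta)=\theta_+/n'$. Take $a=\lfloor\delta d\rfloor$ for a small constant $\delta$. In $\Psi(a)+\Psi(-a)-2\Psi(0)$, the terms with $k<0$ vanish. Those with $k\ge1$ involve second differences of $\theta\varphi(\theta)$, which we bound by \eqref{eq:binom}. Thus
\[
\Psi(a)+\Psi(-a)-2\Psi(0)\ge\frac d{n'}\Big(a\varphi(a)-\frac{Ca^2}{d\sqrt m}\Big)\ge\frac{c}{\sqrt m\log n},
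\]
and \eqref{eq:bias} gives the claim.

\paragraph{Multiple tie-breaking.} Put $\beta=2^{1-L}\le1/2$. The function $f$ vanishes for $\theta\le0$. It is nondecreasing, since the outcome of deferred acceptance does not depend on the order of proposals and an added applicant can propose last. Lemma \ref{lem:local} gives $f(\theta)\ge c(\theta/m)^\beta$ for $C\le\theta\le\sqrt m$.

We also have $f(\theta)\le C((\theta+\sqrt m)/m)^\beta$ for $\theta\ge0$. To see this, note that within a copy the pair $(0,p^*(-t))$ has $\gamma\le(\theta+2Lt\sqrt m)/n'$. For this pair, $\mu$ is the expected share who miss their first choice at $p^*(-t)$. Apply Proposition \ref{prop:chain}(iv), and sum over the events $\mathcal A_k$ as in the proof of Theorem \ref{thm:ci}(ii), using that $P\le p^*(-t_k)$ on $\mathcal A_k$.

Take $a=\lfloor\delta\sqrt m/\log n\rfloor$, which tends to infinity and is smaller than $d$. Monotonicity of $f$, the two bounds on $f$, and \eqref{eq:binom} give
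\begin{align*}
\Psi(a)-\Psi(0)&\ge d\,\varphi(a)f(a)-d\sum_{k\ge1}|\varphi(kd+a)-\varphi(kd)|\,f(kd)\\
&\ge m^{-\beta/2}\left(\frac{c}{\sqrt{\log n}}\Big(\frac{\delta}{\log n}\Big)^{\beta}-\frac{C\delta}{\log n}\right)
\ge m^{-\beta/2}\,\frac{c\sqrt\delta-C\delta}{\log n}.
\end{align*}
Choose $\delta$ small and apply \eqref{eq:bias}. \qed

\section{Concentration Results}

The first two lemmas are standard, and we include their proofs for completeness.

\begin{lemma}\label{lem:sqrt}
If $Z$ is a sum of independent variables with values in $[0,1/\kappa]$, then for $r>0$,
\[
\Pr\big(|\sqrt Z-\sqrt{\E Z}|\ge r\big)\le2e^{-\kappa r^2}.
\]
\end{lemma}

\begin{proof}
Let $\nu=\kappa\E Z$, which we may take to be positive. Chernoff's bound for either tail of $\kappa Z$ at $z$ is $\exp\{-(z\log(z/\nu)-z+\nu)\}$. Applying $\log u\ge1-1/u$ at $u=\sqrt{z/\nu}$ gives $z\log(z/\nu)-z+\nu\ge(\sqrt z-\sqrt\nu)^2$.
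\end{proof}

\begin{lemma}\label{lem:compare}
Let $M\in\{N,\hat N,D\}$. If $M_j(p)<M_j(p')$ for every $j$ with $p_j<p'_j$, then $p\ge p'$.
\end{lemma}

\begin{proof}
Let $A=\{j:p_j<p'_j\}$, and consider a student who chooses a school in $A$ under $p'$. Under $p$ that school is still available to her, and no school outside $A$ has become available. So she again chooses a school in $A$. Thus $\sum_{j\in A}M_j(p)\ge\sum_{j\in A}M_j(p')$, which forces $A$ to be empty.
\end{proof}

\begin{lemma}\label{lem:bracket}
The vectors $p^*(t)$ exist, and $p^*(t)\le p^*(-t)$ for $t>0$. Let $t=u+r$ with $u\ge0$ and $r>0$. Suppose that $|\sqrt{M_j}-\sqrt{D_j}|<r$ at both vectors $p^*(\pm t)$, for all $j$. Then every $p$ that is $u$-clearing for $M$ satisfies $p^*(t)\le p\le p^*(-t)$.
\end{lemma}

\begin{proof}
Hold $p_j=G$ where $c_j(t)=0$. Map each other coordinate to the projection of $p_j+D_j(p)-c_j(t)$ onto $[0,G]$. This map is continuous, so it has a fixed point. Since $D_j(p)=0$ when $p_j=G$, the fixed point has the properties required of $p^*(t)$.

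If $p^*_j(-t)<p^*_j(t)$, then $D_j(p^*(-t))\le c_j(-t)<c_j(t)=D_j(p^*(t))$. Lemma \ref{lem:compare} gives $p^*(t)\le p^*(-t)$.

Now let $p$ be $u$-clearing. If $p_j<p^*_j(t)$, then $D_j(p^*(t))=c_j(t)$, and so
\[
\sqrt{M_j(p)}\le\sqrt{c_j}+u<\sqrt{M_j(p^*(t))}.
\]
If $p^*_j(-t)<p_j$, then $c_j(-t)>0$ and $p_j>0$, and so
\[
\sqrt{M_j(p^*(-t))}<\sqrt{c_j}-u\le\sqrt{M_j(p)}.
\]
Two more applications of Lemma \ref{lem:compare} finish the proof.
\end{proof}

\end{document}
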